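\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the Locke--Singler error formulas\\ for proper orthogonal decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locke and Singler \cite{LS} proved three exact formulas, with convergence criteria, for proper orthogonal decomposition (POD) data approximation errors involving a linear operator $L$ between Hilbert spaces. The operator may be unbounded, but it must map the data to square integrable data and commute with the integral that defines the POD operator. Under the same assumption, we give a short proof that covers discrete and continuous data together and uses no Hilbert--Schmidt theory. Bessel's inequality and the density of simple functions show that $L$ can be applied to the POD series term by term. Each formula is then an instance of the Pythagorean theorem. The third formula requires $L$ to be injective, but the additional assumption on $L^{-1}$ made for it in \cite{LS} is not needed.
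\end{abstract}

\section{Introduction}

Proper orthogonal decomposition (POD) extracts orthonormal modes $\varphi_k$ from data $w$ with values in a Hilbert space $X$. The first $r$ modes are often used as a Galerkin basis for a partial differential equation. Since the work of Kunisch and Volkwein \cite{KV}, the analysis of such reduced order models has relied on estimates of $w-\pi_r w$, where $\pi_r$ is a projection onto the span of these modes. The classical POD error formula treats the orthogonal projection and the norm of $X$. Energy estimates usually call for other projections and other norms or seminorms.

Exact formulas involving two nested Hilbert spaces are due to Singler \cite{S14} for continuous data and to Iliescu and Wang \cite{IW} for discrete data. Locke and Singler \cite[Theorems 5.1 and 5.4]{LS} extended them to non-orthogonal projections and to a linear operator $L$ from $X$ to a second Hilbert space. Their result is Theorem \ref{thm:main} below.

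For finitely many snapshots, one writes the data as a finite combination of the modes, applies $L$, and uses the orthogonality of the coefficients; see \cite[Theorem 5.1]{LS} and \cite[Lemma 2.2]{Koc}. The difficulty is the case of infinitely many modes, since an unbounded operator need not pass through a series. The only proof of the general result that we know is the one in \cite{LS}, which works with operators in place of the series. It has three stages:
\begin{enumerate}
\item The Hilbert--Schmidt norm of an integral operator is identified with the $L^2$ norm of its kernel, by way of the adjoint and a product basis of a Bochner space \cite[Lemma 4.1]{LS}.
\item The Hilbert--Schmidt norms of three error operators are computed in a different basis \cite[Lemma 4.2]{LS}.
\item Each error operator is represented as an integral operator. An additional assumption on $L^{-1}$ enters here \cite[Section 5.2]{LS}.
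\end{enumerate}

In this work, we replace these stages by a direct argument that $L$ does pass through the POD series (Lemma \ref{lem:series}). The orthogonality argument from the discrete case then gives all three formulas at once. We use no Hilbert--Schmidt operators, adjoints, complete orthonormal bases, or double series, and we do not assume the classical POD error formula.

The tools are classical, and Lemma \ref{lem:series} amounts to a vector-valued Fourier expansion in the time variable. For $L=I$ it is the Schmidt, or Karhunen--Lo\`eve, expansion. Murphy \cite[Theorem 2.4 and Proposition 2.3]{M} treats that case and bounded maps of the data. As we do, he sums the candidate series and then identifies the sum, but he uses the Hilbert--Schmidt isometry for both steps. Ali and Nouy \cite{AN1,AN2} use the same series to study the $H^1$ error of a singular value decomposition computed in $L^2$, with convergence in the stronger norm taken as a hypothesis; see \cite[Section 2.2]{AN2}. Our contribution is the shorter route to the theorem of \cite{LS} and the removal of one of its hypotheses.

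Sections \ref{sec:background} and \ref{sec:assumptions} describe the setting. The entire proof is in Sections \ref{sec:series} and \ref{sec:errors}. Sections \ref{sec:pointwise} and \ref{sec:example} add a pointwise consequence and an example.

\section{Background}\label{sec:background}

\subsection{Functional Analysis Background}

All Hilbert spaces are over the same field $\mathbb{K}=\mathbb{R}$ or $\mathbb{C}$, and inner products are linear in the first argument. A \emph{projection} is a bounded idempotent linear operator. It need not be orthogonal.

\medskip\noindent
\textbf{Bochner Spaces:} Let $(\Omega,\mu)$ be a $\sigma$-finite measure space and put $S=L^2(\Omega;\mathbb{K})$. For a Hilbert space $Z$, the Bochner space $L^2(\Omega;Z)$ is a Hilbert space with inner product $\langle u,v\rangle=\int_\Omega (u,v)_Z\,d\mu$. We use two standard facts \cite[Section 1.2]{HNVW}: integrable simple functions are dense in $L^2(\Omega;Z)$, and bounded linear maps commute with the integral. Note also that a bounded operator between Hilbert spaces, applied pointwise, is bounded between the corresponding Bochner spaces.

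For $f\in S$ and $z\in Z$, we write $\overline{f}z$ for the function $t\mapsto\overline{f(t)}\,z$. Every integrable simple function is a finite sum of these products, and
\begin{equation}\label{eq:product}
\langle \overline{g}z',\overline{f}z\rangle=(f,g)_S\,(z',z)_Z .
\end{equation}

\subsection{Discrete and Continuous POD}

Let $X$ be a Hilbert space, and let the data be $w\in L^2(\Omega;X)$. The two cases in \cite{LS} correspond to two choices of $\Omega$.
\begin{itemize}
\item \emph{Discrete POD.} The set $\Omega$ is $\{1,\dots,s\}$, and the point $j$ has mass $\gamma_j>0$. Then $\|u\|^2_{L^2(\Omega;Z)}=\sum_{j=1}^s\gamma_j\|u_j\|_Z^2$.
\item \emph{Continuous POD.} The set $\Omega$ consists of $m$ disjoint copies of an open set $\mathcal{O}\subset\mathbb{R}^d$, each with Lebesgue measure. Then $\|u\|^2_{L^2(\Omega;Z)}=\sum_{j=1}^m\int_{\mathcal{O}}\|u_j(t)\|_Z^2\,dt$.
\end{itemize}

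The \emph{POD operator} $K:S\to X$ is given by $Kf=\int_\Omega fw\,d\mu$. It satisfies $\|K\|\le\|w\|_{L^2(\Omega;X)}$ and has finite rank when $w$ is simple, so it is compact by density. Like every compact operator between Hilbert spaces \cite[Section V.2.3]{Kato}, it has a singular value decomposition
\begin{equation}\label{eq:svd}
Kf=\sum_k\sigma_k\,(f,f_k)_S\,\varphi_k ,
\end{equation}
where $\sigma_1\ge\sigma_2\ge\cdots$ are positive and the families $\{f_k\}\subset S$ and $\{\varphi_k\}\subset X$ are orthonormal. This defines the \emph{POD singular values} $\sigma_k$ and the \emph{POD modes} $\varphi_k$. Sums over $k$ always run over the positive singular values only. Their number $s_X$ may be finite or infinite.

\section{Main Assumption and Notation}\label{sec:assumptions}

Let $Y$ be a Hilbert space and let $L:\mathcal{D}(L)\subset X\to Y$ be linear. The operator $L$ need not be bounded, closed, or densely defined. The hypothesis of \cite[Sections 3.1 and 3.2]{LS} takes the following form.
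\begin{quote}
\textbf{Main assumption:} The data lie in $\mathcal{D}(L)$ almost everywhere, $Lw\in L^2(\Omega;Y)$, and
\[
Kf\in\mathcal{D}(L),\qquad LKf=\int_\Omega f\,Lw\,d\mu\qquad\text{for every } f\in S .
\]
\end{quote}
In the discrete case, this follows by linearity as soon as each snapshot is in $\mathcal{D}(L)$. It always holds for $Y=X$ and $L=I$.

The assumption gives $\varphi_k=\sigma_k^{-1}Kf_k\in\mathcal{D}(L)$. For a positive integer $r\le s_X$, let $\Pi_r^X:X\to X$ be the orthogonal projection onto $X_r=\operatorname{span}\{\varphi_1,\dots,\varphi_r\}$, and let $\Pi_r^Y:Y\to Y$ be any projection onto $Y_r=LX_r$. If $L$ is injective, then $L^{-1}$ denotes its inverse, defined on the range of $L$. Bounds on $L^{-1}$ and on $L^{-1}\Pi_r^YL$ are only required to hold on the domains of these operators.

\section{The POD Series}\label{sec:series}

The vectors $L\varphi_k$ are usually not orthogonal in $Y$. The functions $\overline{f_k}\,L\varphi_k$, however, are orthogonal in $L^2(\Omega;Y)$, and this compensates for the lack of continuity of $L$.

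\begin{lemma}\label{lem:series}
Under the main assumption,
\begin{equation}\label{eq:series}
w=\sum_k\sigma_k\overline{f_k}\,\varphi_k\quad\text{in }L^2(\Omega;X),
\qquad
Lw=\sum_k\sigma_k\overline{f_k}\,L\varphi_k\quad\text{in }L^2(\Omega;Y).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove the second expansion, since the first is the case $L=I$. Put $u_k=\sigma_k\overline{f_k}\,L\varphi_k$. For $f\in S$ and $y\in Y$, the main assumption and \eqref{eq:product} give
\begin{equation}\label{eq:test}
\langle Lw,\overline{f}y\rangle=(LKf,y)_Y,
\qquad
\langle u_k,\overline{f}y\rangle=(f,f_k)_S\,(LKf_k,y)_Y .
\end{equation}
The choice $f=f_k$, $y=\sigma_kL\varphi_k$ shows that $\langle Lw,u_k\rangle=\|u_k\|^2$. Since the $u_k$ are orthogonal, we obtain Bessel's inequality
\[
\|Lw\|^2-\sum_{k\le n}\|u_k\|^2=\Big\|Lw-\sum_{k\le n}u_k\Big\|^2\ge0 .
\]
Hence the orthogonal series $u=\sum_k u_k$ converges.

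By \eqref{eq:test}, the bounded linear functional $f\mapsto\langle Lw-u,\overline{f}y\rangle$ vanishes at each $f_k$. It also vanishes at any $f$ orthogonal to all of the $f_k$, because then $Kf=0$ by \eqref{eq:svd}. So it is zero for every $y$. Thus $Lw-u$ is orthogonal to all integrable simple functions, and $Lw=u$.
\end{proof}

\section{Error Formulas}\label{sec:errors}

The next result contains both the discrete and the continuous error theorems, \cite[Theorems 5.1 and 5.4]{LS}.

\begin{theorem}\label{thm:main}
Let the main assumption hold, and let $r\le s_X$ be a positive integer. Then
\begin{align}
\|Lw-L\Pi_r^Xw\|^2_{L^2(\Omega;Y)}&=\sum_{k>r}\sigma_k^2\,\|L\varphi_k\|_Y^2,\label{eq:e1}\\
\|Lw-\Pi_r^YLw\|^2_{L^2(\Omega;Y)}&=\sum_{k>r}\sigma_k^2\,\|L\varphi_k-\Pi_r^YL\varphi_k\|_Y^2,\label{eq:e2}
\end{align}
and, if $L$ is injective,
\begin{equation}\label{eq:e3}
\|w-L^{-1}\Pi_r^YLw\|^2_{L^2(\Omega;X)}=\sum_{k>r}\sigma_k^2\,\|\varphi_k-L^{-1}\Pi_r^YL\varphi_k\|_X^2 .
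\end{equation}
When $s_X=\infty$, the following errors tend to zero as $r\to\infty$:
\begin{enumerate}
\item[(a)] the error \eqref{eq:e1}, with no further condition;
\item[(b)] the error \eqref{eq:e2}, if $\sup_r\|\Pi_r^Y\|<\infty$;
\item[(c)] the error \eqref{eq:e3}, if $L^{-1}$ is bounded and $\sup_r\|\Pi_r^Y\|<\infty$;
\item[(d)] the error \eqref{eq:e3}, if $\sup_r\|L^{-1}\Pi_r^YL\|<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E_r$ be any one of the three error operators
\begin{equation}\label{eq:ops}
L-L\Pi_r^X,\qquad (I-\Pi_r^Y)L,\qquad I-(L^{-1}\Pi_r^Y)L .
\end{equation}
The operators $L\Pi_r^X$ and $L^{-1}\Pi_r^Y$ are bounded, since each is a projection followed by a linear map on its finite dimensional range. So in each case $E_r=A+BL$, with $A$ bounded on $X$ and $B$ bounded on $Y$. Also, $E_r\varphi_k=0$ for $k\le r$. Applying $A$ and $B$ to the two series in \eqref{eq:series} and adding gives
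\begin{equation}\label{eq:tail}
E_rw=\sum_{k>r}\sigma_k\overline{f_k}\,E_r\varphi_k .
\end{equation}
The terms are orthogonal by \eqref{eq:product}, and therefore $\|E_rw\|^2=\sum_{k>r}\sigma_k^2\|E_r\varphi_k\|^2$. Since $\Pi_r^X\varphi_k=0$ for $k>r$, this proves \eqref{eq:e1}--\eqref{eq:e3}.

For $k>r$, the norm $\|E_r\varphi_k\|$ is bounded in cases (a)--(d), respectively, by
\[
\|L\varphi_k\|_Y,\qquad
\|I-\Pi_r^Y\|\,\|L\varphi_k\|_Y,\qquad
\|L^{-1}\|\,\|I-\Pi_r^Y\|\,\|L\varphi_k\|_Y,\qquad
1+\|L^{-1}\Pi_r^YL\| .
\]
Hence $\|E_rw\|^2\le C\sum_{k>r}\sigma_k^2\,(1+\|L\varphi_k\|_Y^2)$ with $C$ independent of $r$. This tail tends to zero, because by \eqref{eq:series} and orthogonality the full series sums to $\|w\|^2+\|Lw\|^2<\infty$.
\end{proof}

\begin{remark}
In the continuous case, \cite{LS} proves \eqref{eq:e3} under the additional hypothesis that either $s_X<\infty$ or $L^{-1}\Pi_r^YL$ commutes with the integral defining $K$. The second alternative always holds under the main assumption, since $L^{-1}\Pi_r^Y$ is bounded. A related finite dimensional argument appears, for bounded $L$, in the proof of \cite[Theorem 4.3]{LS}.
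\end{remark}

\section{Pointwise Convergence of POD Projections}\label{sec:pointwise}

The series \eqref{eq:tail} also describes the error at each point in the range of $K$.

\begin{corollary}
Let the main assumption hold, and let $E_r$ be one of the operators in \eqref{eq:ops}, with $L$ injective for the third. If $x=Kg$ with $g\in S$, then
\[
\|E_rx\|\le\sum_{k>r}\sigma_k\,|(g,f_k)_S|\,\|E_r\varphi_k\|\le\|g\|_S\,\|E_rw\| .
\]
In particular, $E_rx\to0$ in each of the cases (a)--(d) of Theorem \ref{thm:main}.
\end{corollary}

\begin{proof}
Apply the bounded map $u\mapsto\int_\Omega gu\,d\mu$ to \eqref{eq:tail}. The left side becomes $AKg+BLKg=E_rx$, and the right side becomes $\sum_{k>r}\sigma_k(g,f_k)_SE_r\varphi_k$. Now use the triangle, Cauchy--Schwarz, and Bessel inequalities.
\end{proof}

The first inequality gives the error bounds in \cite[Theorems 6.5--6.7]{LS}. The last two of those theorems assume that $s_X<\infty$ or that one of $L$ and $L^{-1}$ is bounded. The bounds hold without that assumption.

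\section{An Example}\label{sec:example}

Formula \eqref{eq:e3} needs no bound on $L^{-1}$, but the bound cannot simply be dropped from the convergence statement (c), even if $L$ is bounded and each $\Pi_r^Y$ is orthogonal.

Let $X=Y=\ell^2$ with standard basis $\{e_k\}$. Let $\Omega=(0,\infty)$ with Lebesgue measure, and set $w(t)=2^{-k}e_k$ for $k-1<t\le k$. Then $\sigma_k=2^{-k}$, and we may take $\varphi_k=e_k$. Define
\[
Le_{2n-1}=8^{-n}e_{2n-1},\qquad Le_{2n}=e_{2n-1}+e_{2n},\qquad n\ge1 .
\]
This operator is block diagonal with uniformly bounded, invertible $2\times2$ blocks. It is therefore bounded and injective, and the main assumption holds. Let $\Pi_r^Y$ be the orthogonal projection onto $Y_r=\operatorname{span}\{e_1,\dots,e_r\}$. For $r=2n-1$ we have $L^{-1}\Pi_r^YLe_{2n}=8^ne_{2n-1}$. The term $k=2n$ in \eqref{eq:e3} then equals $16^{-n}(1+64^n)>4^n$, so the errors are unbounded in $r$.

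\section{Conclusions}

Under the main assumption of \cite{LS}, the operator $L$ acts term by term on the POD series of the data, and the resulting series is still orthogonal. The three error formulas and their convergence criteria follow from this fact, for discrete and continuous data alike. We have not addressed when the projections $L^{-1}\Pi_r^YL$ are uniformly bounded for data that come from a particular partial differential equation.

\begin{thebibliography}{99}

\bibitem{AN1}
M.~Ali and A.~Nouy.
Singular value decomposition in Sobolev spaces: Part I.
arXiv:1809.11001.

\bibitem{AN2}
M.~Ali and A.~Nouy.
Singular value decomposition in Sobolev spaces: Part II.
arXiv:1912.11293.

\bibitem{HNVW}
T.~Hyt\"onen, J.~van Neerven, M.~Veraar, and L.~Weis.
\emph{Analysis in Banach Spaces, Volume I}.
Springer, 2016.

\bibitem{IW}
T.~Iliescu and Z.~Wang.
Variational multiscale proper orthogonal decomposition: Navier--Stokes equations.
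\emph{Numer. Methods Partial Differential Equations}, 30:641--663, 2014.

\bibitem{Kato}
T.~Kato.
\emph{Perturbation Theory for Linear Operators}.
Springer, 1995.

\bibitem{Koc}
B.~Koc, S.~Rubino, M.~Schneier, J.~R. Singler, and T.~Iliescu.
On optimal pointwise in time error bounds and difference quotients for the proper orthogonal decomposition.
arXiv:2010.03750.

\bibitem{KV}
K.~Kunisch and S.~Volkwein.
Galerkin proper orthogonal decomposition methods for parabolic problems.
\emph{Numer. Math.}, 90:117--148, 2001.

\bibitem{LS}
S.~K. Locke and J.~R. Singler.
New proper orthogonal decomposition approximation theory for PDE solution data.
arXiv:1910.08174, 2019. Statement numbers refer to this version.

\bibitem{M}
T.~Murphy.
Karhunen Lo\`eve expansions of Hilbert space-valued random elements.
arXiv:2604.12042, 2026.

\bibitem{S14}
J.~R. Singler.
New POD error expressions, error bounds, and asymptotic results for reduced order models of parabolic PDEs.
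\emph{SIAM J. Numer. Anal.}, 52:852--876, 2014.

\end{thebibliography}

\end{document}
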